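# The Cost of Markovian Reconstruction for Discrete Wasserstein–Fisher–Rao Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Wasserstein–Fisher–Rao (WFR) flow of Ying, Wang, Zhou and Zhang is simulated through a weighted Markov chain. This chain reproduces the optimal measure flow, but not the optimal assignment of ancestors to descendants. We ask how far from optimal its lineages can be. For every finite state space and all masses, they cost at most $2+\max C/(10\delta^2)<3$ times the optimum, where $C$ is the squared ground distance and $\delta$ is the growth penalty. When $\max C/\delta^2$ is below an absolute constant, the best possible factor is exactly $2$. For balanced transport, the sharp factor is $2$ with a common progress variable and $3$ with pair-dependent ones. No other choice of transition rates for the balanced flow can improve the factor $2$.

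## 1. Introduction

Snapshot data record how many cells of each type are present, while many biological questions concern which cells gave rise to which. A reconstruction method therefore makes two predictions: the abundances between observations, and the lineages connecting the observations. Unbalanced optimal transport (OT) selects the lineages by a least-action principle, most often that of the WFR metric [2, 3].

Ying, Wang, Zhou and Zhang [1] recently developed this principle on a finite set $\mathcal X$ of cell types. They superpose travelling Diracs along an optimal semi-coupling. Following discrete flow matching [4, 5], they then compute transition rates $q_t$ and growth rates $g_t$ that generate the same measure flow through

$$\partial_tp_t(x)=\sum_{y\ne x}p_t(y)q_t(y,x)-p_t(x)\sum_{y\ne x}q_t(x,y)+p_t(x)g_t(x).\tag{1.1}$$

They point out that the superposition itself is not Markov. In the superposition, each unit of mass jumps at most once. Under (1.1), mass that has arrived forgets this fact and may jump again. The simulated lineages thus form a new semi-coupling, and we ask **how much more it can cost than the optimal one**.

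Replacing a process by a Markov process with the same marginals goes back to Gyöngy [6]. In Euclidean rectified flow, this replacement never increases a convex transport cost [7]. The closest discrete result is Theorem 1 of Haxholli et al. [8]: in balanced discrete flow matching, the expected sum of the costs of the individual jumps equals the static cost. This controls the endpoint coupling when the cost is a metric. It does not do so for a squared distance, where successive jumps produce cross terms. The endpoint coupling is studied through total correlation in [9]. On the line, the Markov-quantile process [10] has minimal couplings among Markov processes with increasing kernels. We know of no earlier bound by a universal factor for the quadratic cost, with or without growth.

We make three contributions. First, we find the sharp factors $2$ and $3$ for balanced transport. Second, we prove a factor below $3$ for discrete WFR throughout the range considered in [1], and the exact factor $2$ for large growth penalty. Both hold uniformly in the number of states and in the masses. Third, we give a balanced example in which every generator with the prescribed marginals asymptotically pays the factor $2$.

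Section 2 defines the lineage semi-coupling. Sections 3 and 4 treat OT and WFR, Section 5 proves sharpness, and Section 6 concludes. Longer proofs are in Appendix A.

## 2. Markovian reconstruction and its lineages

### 2.1. Discrete WFR

Throughout, $\sqrt{C_{ij}}$ is a metric on the finite set $\mathcal X$, and $s=1-t$. Time integrals run over $[0,1]$ unless stated otherwise. For WFR we set

$$\theta_{ij}=\frac{\sqrt{C_{ij}}}{2\delta},\qquad\Theta=\max_{i,j}\theta_{ij},$$

and assume $\Theta<\pi/2$, as in [1]. Let $\rho,\eta$ be nonzero nonnegative measures, and discard states where both vanish. A semi-coupling is a pair of nonnegative matrices with $\sum_ja_{ij}=\rho_i$ and $\sum_ib_{ij}=\eta_j$. Writing $e=(i,j)$, its cost is

$$\mathcal J(a,b)=\sum_eJ_e,\qquad J_e=a_e+b_e-2\sqrt{a_eb_e}\cos\theta_e,$$

and $\mathrm{WFR}_\delta^2(\rho,\eta)=4\delta^2\min\mathcal J$.

We call $(a,b)$ *paired* if $a$ and $b$ have the same support. Pairs in this support are *active*, and for them we put $\lambda_e=\sqrt{b_e/a_e}$. We need the following form of the optimality conditions in [1].

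**Lemma 2.1 (Optimality conditions).** A semi-coupling is optimal if and only if it is paired and there are positive numbers $\sigma_i$ (for $\rho_i>0$) and $\tau_j$ (for $\eta_j>0$) such that

$$\sigma_i\tau_j\ge\cos^2\theta_{ij},\qquad\text{with }\ \sigma_i=\lambda_e\cos\theta_e,\quad\tau_j=\lambda_e^{-1}\cos\theta_e\ \text{ for active }e=(i,j).$$

*Proof.* Minimizing $\mathcal J$ means maximizing $\sum_e2\cos\theta_e\sqrt{a_eb_e}$. A maximizer is paired, because matching unpaired mass with a mass $\varepsilon$ gains order $\sqrt\varepsilon$ and loses $O(\varepsilon)$. Stationarity along rows and columns defines $\sigma$ and $\tau$. Moving masses $(\varepsilon\tau_j,\varepsilon\sigma_i)$ to an inactive pair gives the inequality. Conversely, sum the bound $2\cos\theta_{ij}\sqrt{a'_{ij}b'_{ij}}\le\sigma_ia'_{ij}+\tau_jb'_{ij}$, which is an equality at $(a,b)$. ∎

The travelling Dirac of an active pair is given by [1]

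$$z_e=s\sqrt{a_e}+t\sqrt{b_e}\,\mathrm e^{\mathrm i\theta_e},\qquad m_e=|z_e|^2,\qquad k_e(t)=\int_0^t\frac{\omega_e}{m_e},\qquad\omega_e=\sqrt{a_eb_e}\,\frac{\sin\theta_e}{\theta_e}.$$

Here $\theta_ek_e=\arg z_e$, and $\omega_e=0$ for inactive pairs. Since $J_e=\int|\dot z_e|^2$, the cost splits into transport and growth:

$$\mathcal J(a,b)=T+G,\qquad T=\sum_e\omega_e\theta_e^2,\qquad G=\sum_e\int\frac{\dot m_e^2}{4m_e}.\tag{2.1}$$

### 2.2. The lineage semi-coupling

For a paired semi-coupling, the Markovian reconstruction of [1] is

$$\begin{aligned}p_t(x)&=\sum_jm_{xj}(1-k_{xj})+\sum_im_{ix}k_{ix},\qquad q_t(x,y)=\frac{\omega_{xy}}{p_t(x)},\\ p_t(x)g_t(x)&=\sum_j\dot m_{xj}(1-k_{xj})+\sum_i\dot m_{ix}k_{ix}.\end{aligned}$$

Let $\mathbb P$ be the path measure of the chain $X$ with rates $q_t$ and initial measure $\rho$. Path measures are not normalized, and $\mathbb P[\cdot]$ denotes integration. Put $W_t=\exp\int_0^tg_r(X_r)\,\mathrm dr$ and $W=W_1$. By (1.1), $\mathbb P[W_t;X_t=x]=p_t(x)$.

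**Definition 2.2 (Lineage semi-coupling).**

$$\hat a_{ij}=\mathbb P(X_0=i,X_1=j),\qquad\hat b_{ij}=\mathbb P[W;\,X_0=i,X_1=j].$$

This is a semi-coupling of $\rho$ and $\eta$. The entry $\hat b_{ij}$ is the final mass of type $j$ descending from type $i$.

**Remark 2.3 (Resting mass).** The rate $g$ is an average of the bounded functions $\dot m_e/m_e$. Hence the paths that jump during a time interval of length $h$ have mass at most $h\,\mathrm e^{\sup|g|}\sum_e\omega_e$. It follows that $(\hat a,\hat b)$ converges whenever $\rho$ converges, $(q,g)$ converge locally uniformly on $(0,1)$, and $g$ and $\omega$ stay bounded.

We may therefore attach to every state an additional diagonal pair with $a=b=\varepsilon$, and let $\varepsilon\to0$ at the end. These pairs cost nothing and make all rates bounded. We do this in all proofs of upper bounds, including the balanced ones.

## 3. Lineage cost of discrete OT

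### 3.1. A common progress variable

Let $\pi$ be a nonnegative matrix with row sums $O_x$ and column sums $I_x$. Its balanced flow and Markovian reconstruction have marginals and rates

$$r_t(x)=sO_x+tI_x,\qquad\pi_{xy}/r_t(x).$$

Denote the path measure by $\mathbb Q$ and its endpoint coupling by $\hat\pi$.

**Theorem 3.1 (Factor two).** For every $\pi$, we have $\sum C_{ij}\hat\pi_{ij}\le2\sum C_{ij}\pi_{ij}$.

We prove a stronger statement with a remainder, which is needed in Section 4. Let $f_{xy}\ge0$ with $f_{xx}=0$, and let $S$ be the sum of $f(X_{t-},X_t)$ over the jumps of the path. Let $u_t(x)$ be the expected part of $S$ collected after time $t$, given $X_t=x$. For $e=(i,j)$ define

$$v_e=u_t(i)-sf_e,\qquad w_e=u_t(j)-sf_e,\qquad\xi_e=\Big|\int sv_e\Big|+\Big|\int sw_e\Big|+\Big|\int tw_e\Big|.$$

**Proposition 3.2 (Second moment of the path length).** There is an absolute constant $c_1>0$ such that, if all $\pi_{xx}>0$,

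$$\mathbb Q[S^2]\le2\sum_e\pi_ef_e^2-c_1\sum_e\pi_e\xi_e^2.$$

Theorem 3.1 follows by taking $f=\sqrt C$, since then $\sqrt{C_{X_0X_1}}\le S$.

The proof tests the backward equation against a time operator that is the same at every state. For smooth $w$ with $w(1)=0$, set

$$Lw=\frac37\Big(\dot w+w-4t\int sw\Big).$$

**Lemma 3.3 (One-pair inequality).** For $f\in\mathbb R$ and smooth $v,w$ vanishing at $t=1$, define

$$F(f,v,w)=\frac{f^2}2-f\int w+\int(s\dot v+f+w-v)\,Lv+\int t\dot w\,Lw.$$

Then $F(f,v+fs,w+fs)=F(0,v,w)$. Moreover, for an absolute constant $c_1>0$,

$$F(0,v,w)\ge\frac{c_1}2\Big(\Big|\int sv\Big|+\Big|\int sw\Big|+\Big|\int tw\Big|\Big)^2.$$

*Proof.* See Appendix A.1. ∎

*Proof of Proposition 3.2.* The function $u$ is smooth, $u_1=0$, and at each state $x$ the backward equation reads

$$\sum_y\pi_{xy}\big(s\dot u(x)+f_{xy}+u(y)-u(x)\big)+\sum_y\pi_{yx}\,t\dot u(x)=0.\tag{3.1}$$

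The flux of jumps from $i$ to $j$ is $\pi_{ij}\,\mathrm dt$. Expanding the square and using the Markov property gives

$$\mathbb Q[S^2]=\sum_{i,j}\pi_{ij}f_{ij}^2+2\sum_{i,j}\pi_{ij}f_{ij}\int u_t(j)\,\mathrm dt.$$

Multiply (3.1) by $Lu(x)$, integrate in time, and sum over $x$. This shows that the last two terms of $F(f_{ij},u(i),u(j))$ sum to zero against $\pi$. Therefore

$$2\sum_e\pi_ef_e^2-\mathbb Q[S^2]=2\sum_{i,j}\pi_{ij}F\big(f_{ij},u(i),u(j)\big),$$

and Lemma 3.3 applies to each term. ∎

### 3.2. Pair-dependent progress variables

The dynamic OT problem of [1] lets each pair have its own progress variable. Let $k_{ij}$ be nondecreasing $C^1$ functions with $k_{ij}(0)=0$ and $k_{ij}(1)=1$. Assume that

$$r_t(x)=\sum_j\pi_{xj}(1-k_{xj})+\sum_i\pi_{ix}k_{ix}$$

is positive for $0<t<1$. The reconstruction now has rates $\pi_{xy}\dot k_{xy}/r_t(x)$.

**Theorem 3.4 (Factor three).** For all such progress variables, the endpoint coupling satisfies $\sum C_{ij}\hat\pi_{ij}\le3\sum C_{ij}\pi_{ij}$.

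*Proof.* See Appendix A.2. ∎

## 4. Lineage cost of discrete WFR

**Theorem 4.1 (Near-optimality of WFR lineages).**

(i) For every paired semi-coupling,

$$\mathcal J(\hat a,\hat b)\le\Big(2+\frac{\max C}{10\,\delta^2}\Big)\mathcal J(a,b).$$

The factor is less than $2+\pi^2/10<3$.

(ii) There is an absolute constant $\Theta_0>0$ such that, if $\Theta\le\Theta_0$ and $(a,b)$ is optimal, then

$$\mathrm{WFR}_\delta^2(\rho,\eta)\le4\delta^2\mathcal J(\hat a,\hat b)\le2\,\mathrm{WFR}_\delta^2(\rho,\eta).$$

The flux $m_e\dot k_e=\omega_e$ of a travelling Dirac is constant in time. This suggests comparing $\mathbb P$ with the balanced chain $\mathbb Q$ of Section 3.1 for $\pi=\omega$. The two chains have the same fluxes, once $\mathbb P$ is weighted by $W_t$. The next proposition shows that the difference between them is paid for by the growth action, up to a small remainder.

**Proposition 4.2 (Removing the growth).** For every real function $\varphi$ on $\mathcal X^2$, evaluated at $(X_0,X_1)$,

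$$\mathbb P\big[1+W-2\sqrt W\mathrm e^{-\varphi/2}\big]\le\mathbb Q[\varphi]+2G+R,\qquad R=\frac16\sum_e\Big(1-\frac{\sin^2\theta_e}{\theta_e^2}\Big)J_e.$$

*Proof.* See Appendix A.3. ∎

For $\varphi=\theta^2$, the left side is the Gaussian Hellinger–Kantorovich cost of [3]. We also use two elementary bounds, valid for $y=\theta^2\le5/2$:

$$1-\cos\theta\le(1+0.17y)(1-\mathrm e^{-y/2}),\qquad1-\frac{\sin^2\theta}{\theta^2}\le\frac y3\Big(1-\frac y{10}\Big).\tag{4.1}$$

For the first, Taylor's formula and $\zeta/(1-\mathrm e^{-\zeta})\le1+\zeta/2+\zeta^2/12$ give

$$\frac{1-\cos\theta}{1-\mathrm e^{-y/2}}\le\Big(1-\frac y{12}+\frac{y^2}{360}\Big)\Big(1+\frac y4+\frac{y^2}{48}\Big)\le1+y\Big(\frac16+\frac y{360}-\frac{y^2}{1152}\Big).$$

The last bracket is at most $1/6+1/450<0.17$. The second bound follows from $\sin^2\theta\ge y-y^2/3+2y^3/45-y^4/315$.

*Proof of Theorem 4.1(i).* Write $\theta=\theta_{X_0X_1}$. By Cauchy–Schwarz on each event $\{X_0=i,X_1=j\}$,

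$$\mathcal J(\hat a,\hat b)\le\mathbb P\big[(1-\sqrt W)^2+2\sqrt W(1-\cos\theta)\big].\tag{4.2}$$

Put $x=\Theta^2$. By (4.1), the right side is at most $(1+0.17x)\,\mathbb P[1+W-2\sqrt W\mathrm e^{-\theta^2/2}]$. Theorem 3.1 gives $\mathbb Q[\theta^2]\le2T$. Proposition 4.2, (2.1) and (4.1) then yield

$$\mathcal J(\hat a,\hat b)\le(1+0.17x)\Big(2+\frac x{18}\Big(1-\frac x{10}\Big)\Big)\mathcal J(a,b).$$

Since $(1+0.17x)(1-0.1x)\le1.08$, the factor is at most $2+0.4x$. Finally, $x=\max C/(4\delta^2)$. ∎

Part (ii) uses optimality. The remainder in Proposition 3.2 is small only if the flux is nearly conserved at each state. On the other hand, Lemma 2.1 forces the growth ratio $\lambda_e$ to increase along every chain of active pairs. Together these facts absorb the fourth-order error in part (i). The proof is in Appendix A.4.

## 5. Sharpness

Take

$$\mathcal X=\{0,\dots,n\},\qquad C_{ij}=(i-j)^2,\qquad\rho=\mathbf 1_{\{0,\dots,n-1\}},\qquad\eta=\mathbf 1_{\{1,\dots,n\}}.\tag{5.1}$$

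The optimal coupling is the shift $\pi_{i,i+1}=1$, with cost $n$. Its flow has $r_t(0)=s$, $r_t(n)=t$, and $r_t(x)=1$ otherwise. In the reconstruction, a cell far from the ends makes a Poisson number of steps with mean $1$ and second moment $2$. The next theorem shows that no other rates can avoid this loss.

**Theorem 5.1 (Lower bound for every generator).** Let $\mathbb Q'$ be the path measure of any Markov jump process on $\{0,\dots,n\}$ with marginals $r_t$. Assume that its rates are locally bounded on $(0,1)$ and that its paths are continuous at times $0$ and $1$. Then

$$\mathbb Q'[(X_1-X_0)^2]\ge2n-\sqrt{2n}.$$

*Proof.* See Appendix A.5. ∎

In contrast to [10], the kernels need not be increasing. The jumps may have any length and direction.

**Corollary 5.2 (The constants are optimal).** The factor $2$ in Theorem 3.1 and the factor $3$ in Theorem 3.4 cannot be lowered. Neither can the factor $2$ in Theorem 4.1(ii), however small $\Theta_0$ is chosen.

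*Proof.* The first claim follows from Theorem 5.1.

For the second, use the shift in (5.1) with $k_{01}=k_{n-1,n}=t$. For $1\le i\le n-2$, let $k_{i,i+1}$ rise from $0$ to $1$ during $[i/n,(i+1)/n]$. If $2\le i\le n-2$, state $i$ holds mass $2$ at the start of this interval, and each of its cells leaves with probability $1/2$. A cell starting at $i\ge2$ therefore makes at least $l$ steps with probability $2^{-l}$, provided $i+l\le n-1$. Hence the lower limit of the cost divided by $n$ is at least $\sum_{l\ge1}(2l-1)2^{-l}=3$.

For the third, keep $C$ and $\rho$, and put $\zeta=\cos(1/(2\delta))$. Let $a_{i,i+1}=1$ and $b_{i,i+1}=\zeta^{-6i}$, and let $\eta$ be the second marginal of $b$. Set $\sigma_i=\zeta^{1-3i}$ and $\tau_j=\zeta^{3j-2}$. For $l=j-i\ne1$ we have $3l-1<2l^2$, so for large $\delta$,

$$\sigma_i\tau_j=\zeta^{3l-1}>\cos^2\frac l{2\delta}.$$

By Lemma 2.1, $(a,b)$ is optimal. As $\delta\to\infty$ with $n$ fixed, $4\delta^2\mathcal J(a,b)\to n$. By Remark 2.3, both $\hat a$ and $\hat b$ tend to the endpoint coupling $\hat\pi$ of the balanced shift. Thus $\liminf4\delta^2\mathcal J(\hat a,\hat b)\ge2n-\sqrt{2n}$. Now let $n\to\infty$. ∎

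## 6. Conclusion

The Markovian reconstruction of a discrete WFR flow changes the optimal lineages, but it always costs less than three times the optimum. For large growth penalty, and for balanced transport with a common progress variable, the worst-case factor is exactly two. In the balanced case this loss is shared by every generator of the same flow.

We have not computed $\Theta_0$. For $\Theta_0<\Theta<\pi/2$, our results place the best factor between $2$ and $2+\frac25\Theta^2$, and leave open whether it equals $2$. Sharp constants for higher powers of the distance are another natural question.

## Appendix A. Proofs

The tools are classical: Hardy and Poincaré inequalities, storage functions in the sense of Willems [11], and the likelihood formula for jump processes. The fourth-moment estimate in A.4 follows the Garsia–Neveu argument [12].

### A.1. Proof of Lemma 3.3

Integration by parts gives, for functions vanishing at $t=1$,

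$$Ls=-t,\qquad\int t\,Lw=-\int sw,\qquad\int t(s\dot v-v)=-\int sv,\qquad\int t^2\dot w=-2\int tw.\tag{A.1}$$

Expand $F(f,v+fs,w+fs)$ in powers of $f$. The coefficient of $f^2$ is $\frac12-\frac12-\int t^2+\int t^2=0$. The coefficient of $f$ is

$$-\int w+\int tLv-\int t(s\dot v+w-v)-\int tLw-\int t^2\dot w,$$

which vanishes by (A.1). This proves the identity.

Now set

$$A=2\int sv,\qquad B=\int w,\qquad\alpha=\int st\,\dot v,\qquad\beta=\int st\,\dot w.$$

Then $\int v=A+\alpha$, $\int tw=(B+\beta)/2$ and $\int sw=(B-\beta)/2$. Using $\int tv\dot v=-\frac12\int v^2$ and the same identity for $w$, we get

$$\frac73F(0,v,w)=\mathcal E+\int w\dot v-\frac12\int(v-w)^2+A^2-A(B+\beta)+2(B^2-\beta^2),$$

where $\mathcal E=\int(s\dot v^2+t\dot w^2)$. We bound the first three terms.

Writing $w=sh$ gives $\int t\dot w^2=\int ts^2\dot h^2+\int w^2/s$. Hence

$$\Big|\int w\dot v\Big|\le\frac12\int\Big(\frac{w^2}s+s\dot v^2\Big)\le\frac{\mathcal E}2.$$

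For any smooth $h$ on $[0,1]$, Cauchy–Schwarz gives

$$\operatorname{Var}(h)=\iint_{t<t'}\big(h(t')-h(t)\big)^2\le\frac12\int st\,\dot h^2.$$

Since $st(\dot v-\dot w)^2\le s\dot v^2+t\dot w^2$, it follows that

$$\int(v-w)^2\le(A+\alpha-B)^2+\frac{\mathcal E}2.$$

Finally, $\int st^2=\int s^2t=1/12$ gives $\mathcal E\ge12(\alpha^2+\beta^2)$. Combining these bounds,

$$\begin{aligned}\frac73F(0,v,w)&\ge3\alpha^2+3\beta^2-\frac12(A+\alpha-B)^2+A^2-A(B+\beta)+2(B^2-\beta^2)\\&=\Big(\beta-\frac A2\Big)^2+2\Big(\alpha-\frac A4\Big)^2+\frac12(\alpha+B)^2+\frac{A^2}8+B^2.\end{aligned}$$

This form is positive definite in $(A,B,\alpha,\beta)$, which proves the lemma. ∎

### A.2. Proof of Theorem 3.4

Take $f=\sqrt C$, and define $S$ and $u$ as before. For $y\ne x$, put $j_{xy}=\pi_{xy}\dot k_{xy}$ and $h_{xy}=f_{xy}+u(y)$.

Fix $x$, write $u=u_t(x)$, and split $r=r_t(x)=\alpha+\beta$ with

$$\alpha=\frac{\pi_{xx}}2+\sum_{y\ne x}\pi_{xy}(1-k_{xy}),\qquad\beta=\frac{\pi_{xx}}2+\sum_{y\ne x}\pi_{yx}k_{yx}.$$

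Both are positive by Remark 2.3. We have $\dot\alpha=-\sum_yj_{xy}$, $\dot\beta=\sum_yj_{yx}$ and $r\dot u=-\sum_yj_{xy}(h_{xy}-u)$.

Consider the $C^1$ function

$$\Psi(\alpha,\beta)=\begin{cases}\beta,&\beta\le\alpha,\\(\alpha+\beta)^2/(4\alpha),&\beta\ge\alpha.\end{cases}$$

In both regions, $\Psi_\beta\ge1$ and $\Psi_\alpha-2\Psi/r+4\Psi^2/r^2\le0$. Using $2\Psi uh/r\le h^2/4+4\Psi^2u^2/r^2$, we obtain

$$\frac{\mathrm d}{\mathrm dt}(\Psi u^2)=\Psi_\beta\dot\beta u^2-\sum_yj_{xy}\Big[\Psi_\alpha u^2+\frac{2\Psi}ru(h_{xy}-u)\Big]\ge\dot\beta u^2-\frac14\sum_yj_{xy}h_{xy}^2.$$

The left side has nonpositive integral, because $u_1=0$.

Integrate and sum over $x$. In the space $L^2(j_{xy}\,\mathrm dt)$, with $u$ evaluated at the arrival state $y$, this gives $\|u\|\le\frac12\|f+u\|$. Thus $\|u\|\le\|f\|$, and

$$\mathbb Q[S^2]=\|f\|^2+2\langle f,u\rangle\le3\|f\|^2=3\sum C_{ij}\pi_{ij}.\qquad∎$$

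### A.3. Proof of Proposition 4.2

Let $\ell(y)=y-1-\log y$. The quantities $O_x$, $I_x$ and $r_t$ refer to $\pi=\omega$.

**Step 1: change of measure.** Put $Y_t=p_t/r_t$ and $Z=\mathrm d\mathbb P/\mathrm d\mathbb Q$. The rates of $\mathbb P$ out of $x$ are those of $\mathbb Q$ divided by $Y_t(x)$. The likelihood formula gives

$$\mathbb Q[\log Z]=\sum_xO_x\log Y_0(x)-\int\sum_x(O_x-\omega_{xx})\,\ell(1/Y_t(x)).$$

Equation (1.1) reads $pg=\dot p-\dot r$, where $\dot r=I-O$. Therefore $rg=\frac{\mathrm d}{\mathrm dt}(r\log Y)-\dot r\,\ell(1/Y)$, and

$$\mathbb Q[\log W]=\sum_x\Big(I_x\log Y_1(x)-O_x\log Y_0(x)-(I_x-O_x)\int\ell(1/Y_t(x))\Big).$$

Next, $2Z\sqrt W\mathrm e^{-\varphi/2}\ge2+2\log Z+\log W-\varphi$, and $\mathbb P[1+W]=\sum_x(O_xY_0(x)+I_xY_1(x))$. So the left side of the proposition is at most

$$\mathbb Q[\varphi]+\sum_x\Big(O_x\ell(Y_0(x))+I_x\ell(Y_1(x))+(O_x+I_x)\int\ell(r_t(x)/p_t(x))\Big).\tag{A.2}$$

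By convexity of $\ell$, the two endpoint terms sum to at most

$$\sum_e\omega_e\big[\ell(a_e/\omega_e)+\ell(b_e/\omega_e)\big].\tag{A.3}$$

**Step 2: the profile of one pair.** Fix an active pair and drop its index. Put $D=\theta/\sin\theta=\sqrt{ab}/\omega$. Define $v$ and $V$ by

$$mk=\omega tv,\qquad v=s+tV.$$

If $\theta=0$, then $V\equiv\lambda$. Otherwise, write $z/\sqrt a=\varrho\,\mathrm e^{\mathrm i\phi}$. From $\varrho\sin\phi=t\lambda\sin\theta$ we get

$$v=\frac{\varrho\phi}{\sin\phi}\ge\varrho\ge s.$$

Also $(tv)'=1+tv\,\dot m/m$ and $t\dot m/m=2-2\cos\phi/\varrho$. Together with $\dot k=\omega/m$, these give

$$t^2\dot V=t\dot v-v+1=2(1-\phi\cot\phi)=:\kappa,\qquad\frac{\mathrm dt}{tv}=\frac{\mathrm d\phi}\phi.\tag{A.4}$$

In all cases $V$ is nonnegative and nondecreasing, with $V(1)=b/\omega$. Reversing time gives $m(1-k)=\omega s(t+sU)$, where $U(1-t)$ is the profile $V$ of the reversed pair.

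**Step 3: separating inflow from outflow.** Fix $x$ and put $\Sigma=O_x+I_x$. Then

$$r=O_xs^2+\Sigma st+I_xt^2,\qquad p=As^2+\Sigma st+Bt^2,$$

where $A(t)=\sum_y\omega_{xy}U_{xy}(t)\ge0$ and $B(t)=\sum_y\omega_{yx}V_{yx}(t)\ge0$. Taylor's formula gives

$$\ell(r/p)=\int_0^1\frac{(1-\varsigma)(r-p)^2}{(p+\varsigma(r-p))^2}\,\mathrm d\varsigma.$$

Use $(r-p)^2\le s^3(O_x-A)^2+t^3(I_x-B)^2$. In the denominator of the first resulting term, discard the $t^2$ part. In the second, discard the $s^2$ part. This yields

$$\ell(r/p)\le\frac1s\,\ell\Big(\frac{\Sigma t+O_xs}{\Sigma t+As}\Big)+\frac1t\,\ell\Big(\frac{\Sigma s+I_xt}{\Sigma s+Bt}\Big).$$

The two terms are exchanged by time reversal, so we treat the second. Multiplied by $\Sigma$, it equals $I_x\,t\Lambda(t,B/I_x)$, where $c=\Sigma/I_x\ge1$ and

$$\Lambda(t,V)=\frac c{t^2}\,\ell\Big(\frac{cs+t}{cs+tV}\Big)=\int_1^V\frac{c(y-1)}{(cs+ty)^2}\,\mathrm dy.$$

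Its primitive in time is

$$\Phi(t,V)=\int_1^V\frac{t(y-1)}{cs+ty}\,\mathrm dy=\frac{cs+t}t\,\ell\Big(\frac{cs+tV}{cs+t}\Big),\qquad\Phi(1,V)=\ell(V).$$

Split $\Lambda(t,V)=\Lambda(t,V\vee1)+\Lambda(t,V\wedge1)$. The first part is nondecreasing in $V$, and $B(t)\le B(1)$. Its contribution is therefore at most

$$I_x\,\ell\big((B(1)/I_x)\vee1\big)\le\sum_y\omega_{yx}\,\ell\big(V_{yx}(1)\vee1\big).\tag{A.5}$$

The second part is convex in $V$. By Jensen's inequality, its contribution is at most $\sum_y\omega_{yx}\int t\Lambda(t,V_{yx}\wedge1)$.

**Step 4: the convex part for one pair.** If $\theta=0$, the last integral is at most $\ell(V\wedge1)$. Otherwise, put $N=cs+t\ge1$ and $y=(cs+tV)/N$. On $\{V<1\}$ we have $v\le y<1$. Differentiating $t\Phi(t,V(t)\wedge1)$ and using (A.4) gives

$$\int t\Lambda(t,V\wedge1)=\ell(V(1)\wedge1)+\int_{\{V<1\}}\frac{(1-y)\kappa-Ny\,\ell(y)}{ty}\,\mathrm dt.$$

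Put $d=1-y$ and $\chi=d/y$. Comparing power series gives $\ell(y)\ge d^2/(2-4d/3)$. Hence

$$2y\,\ell(y)\ge\frac{d^2}{1+\chi/3}\ge d^2(1-\chi/6)_+^2,$$

where the last step is the arithmetic–geometric mean inequality. Consequently,

$$d\kappa-y\,\ell(y)\le\frac{\kappa^2}2+\frac{\kappa d^2}{6y}.$$

Let $\mu=\sup_t(1-v)_+^2/v$. Since $y\ge v$, (A.4) yields

$$\int t\Lambda(t,V\wedge1)\le\ell(V(1)\wedge1)+\int_0^\theta\Big(\frac{\kappa^2}2+\frac{\mu\kappa}6\Big)\frac{\mathrm d\phi}\phi=\ell(V(1)\wedge1)+E+\frac\mu3\log D,\tag{A.6}$$

where $E=2\log D+2-2\theta\cot\theta-\theta^2$. For $\theta=0$ we have $E=0$ and $D=1$, so the final bound holds as well.

**Step 5: summation.** Let $\mu'$ be the analogue of $\mu$ for the reversed pair. We claim that

$$\mu+\mu'\le J_e/\sqrt{ab}.\tag{A.7}$$

Put $h=\min_t|z|$. Since $v\ge\varrho$,

$$\mu+\mu'\le\frac{(\sqrt a-h)^2}{h\sqrt a}+\frac{(\sqrt b-h)^2}{h\sqrt b}.$$

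If the minimum is attained at an endpoint, the right side equals $(\sqrt a-\sqrt b)^2/\sqrt{ab}$, and (A.7) follows.

Otherwise $h$ is an altitude of the triangle with vertices $0,z(0),z(1)$. Then $h=\sqrt a\cos\phi_1=\sqrt b\cos\phi_2$ with $\phi_1+\phi_2=\theta$, and $h^2J_e=ab\sin^2\theta$. The right side is at most

$$\frac{(1-\cos\phi_1)+(1-\cos\phi_2)}{\cos\phi_1\cos\phi_2}\le\frac{1-\cos\theta}{\cos\phi_1\cos\phi_2}\le\frac{\sin^2\theta}{\cos\phi_1\cos\phi_2}=\frac{J_e}{\sqrt{ab}}.$$

This proves (A.7).

Now add (A.3), (A.5), (A.6), and the time reversals of the last two. The pair $e$ contributes to the sum in (A.2) at most

$$2\omega\big[\ell(a/\omega)+\ell(b/\omega)+E\big]+\frac{\omega\log D}3(\mu+\mu')\le2(J_e-\omega\theta^2)+\frac{\log D}{3D}J_e.$$

Here we used the identity $\omega[\ell(a/\omega)+\ell(b/\omega)+E]=J_e-\omega\theta^2$. Finally, $D^{-1}\log D\le(1-D^{-2})/2$. Summing over $e$ and using (2.1) gives $2G+R$. ∎

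### A.4. Proof of Theorem 4.1(ii)

The first inequality holds because $(\hat a,\hat b)$ is a semi-coupling. For the second, apply Section 3.1 with $\pi=\omega$ and $f=\theta$, and set

$$M=\sum_e\omega_e\theta_e^4,\qquad\Delta=2T-\mathbb Q[S^2]\ge c_1\sum_e\omega_e\xi_e^2.$$

Assume $\Theta^2\le1/2$. The letter $K$ denotes absolute constants.

**Step 1: reduction to a fourth moment.** Cauchy–Schwarz in time and Jensen's inequality at each state give

$$\mathbb P[(1-\sqrt W)^2]\le\frac14\int\mathbb P[W_tg_t(X_t)^2]=\frac14\int\sum_xp_t(x)g_t(x)^2\le G.$$

The integrand in (4.2) equals

$$\tfrac12(1-\sqrt W)^2+\tfrac12\big[1+W-2\sqrt W(2\cos\theta-1)\big],$$

and $2\cos\theta-1\ge1-\theta^2\ge\mathrm e^{-\theta^2-\theta^4}$. Apply Proposition 4.2 with $\varphi=2\theta^2+2\theta^4$, and use $\theta_{X_0X_1}\le S$. This gives

$$\mathcal J(\hat a,\hat b)\le2\mathcal J(a,b)-\Delta-\frac G2+\frac R2+\mathbb Q[S^4],\qquad R\le\frac{\Theta^2G+M}{18}.\tag{A.8}$$

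**Step 2: the bound $\mathbb Q[S^4]\le KM$.** Let $\gamma_t(x)=\sum_y\omega_{xy}\theta_{xy}/r_t(x)$. By Hölder's inequality and $r_t\ge sO$, we have $\mathbb Q[\gamma_t(X_t)^4]\le s^{-3}M$.

A jump of size $f$ increases the fourth power of the running sum by at most $16(S^3f+f^4)$, where $S$ may be replaced by the running sum $S_{t-}$. Taking compensators and applying Hölder's inequality again gives

$$\mathbb Q[S^4]\le16\int\mathbb Q[S_t^3\gamma_t(X_t)]\,\mathrm dt+16M\le64\,\mathbb Q[S^4]^{3/4}M^{1/4}+16M.$$

The moment is finite because the rates are bounded. Hence $\mathbb Q[S^4]\le65^4M$.

**Step 3: approximate conservation.** Multiply (3.1) by $t$ and integrate. By (A.1),

$$\sum_{e\text{ out of }x}\omega_e\Big(\frac{\theta_e}3-\int sv_e+\int tw_e\Big)=\sum_{e\text{ into }x}\omega_e\Big(\frac{\theta_e}3+2\int tw_e\Big).$$

Let $\epsilon_x$ be the sum of $\omega_e\xi_e$ over the pairs out of $x$, plus the same sum over the pairs into $x$. Then the incoming and outgoing sums of $\omega_e\theta_e$ differ by at most $6\epsilon_x$.

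The number $\min\{\Theta,3\int su_t(x)\,\mathrm dt\}$ lies in $[0,\Theta]$. It is within $3\xi_e$ of $\theta_e$ for every pair $e$ incident to $x$. Multiplying by it, we obtain

$$\Big|\sum_{e\text{ into }x}\omega_e\theta_e^2-\sum_{e\text{ out of }x}\omega_e\theta_e^2\Big|\le9\Theta\,\epsilon_x.\tag{A.9}$$

**Step 4: optimality.** Take $\sigma,\tau$ from Lemma 2.1, applied before the resting mass is added. Since $\sigma_x\tau_x\ge1$, the interval $[-\log\tau_x,\log\sigma_x]$ is nonempty. An undefined endpoint is taken to be infinite. Let $\psi_x$ be the point of this interval closest to zero.

For every original active pair $e=(i,j)$,

$$\psi_j-\psi_i\ge-2\log\cos\theta_e\ge\theta_e^2,\qquad|\psi_i|,\ |\psi_j|\le|\log\lambda_e|-\log\cos\theta_e.$$

Moreover,

$$\omega_e\log^2\lambda_e\le(\sqrt{a_e}-\sqrt{b_e})^2\le\int\frac{\dot m_e^2}{4m_e}.$$

Including the resting pairs of mass $\varepsilon$, it follows that

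$$\sum_{e=(i,j)}\omega_e(\psi_i^2+\psi_j^2)\le K(G+M)+O(\varepsilon).$$

Summation by parts and (A.9) now give

$$M\le\sum_{e=(i,j)}\omega_e\theta_e^2(\psi_j-\psi_i)\le9\Theta\sum_{e=(i,j)}\omega_e\xi_e\big(|\psi_i|+|\psi_j|\big)\le K\Theta(\Delta+G+M)+O(\varepsilon).$$

For $\Theta$ below an absolute constant, we conclude that $M\le K\Theta(\Delta+G)+O(\varepsilon)$. After decreasing that constant if necessary, Step 2 yields

$$\frac R2+\mathbb Q[S^4]\le\Delta+\frac G2+O(\varepsilon).$$

Insert this into (A.8) and let $\varepsilon\to0$. ∎

### A.5. Proof of Theorem 5.1

Let $H_t(x)=\mathbb Q'[X_0;X_t=x]$. For $0<t<1$ put $h_t=H_t/r_t$, and let $j_t(x,y)\ge0$ be the jump flux. For a total order $\prec$ on the states, define

$$w_t^\prec(x)=2\sum_{y\prec x}r_t(y)+r_t(x)+\mathbf 1_{\{0,n\}}(x),\qquad\Xi(t)=\max_\prec\sum_xH_t(x)w_t^\prec(x).$$

Apart from the term $H_t(0)+H_t(n)$, the sum equals $\sum_{x,y}r_t(x)r_t(y)h_t(\max_\prec\{x,y\})$. So the maximum is attained by an order in which $h_t$ is nondecreasing. We show that $\Xi$ is nonincreasing.

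The function $\Xi$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. For almost every $t$, its derivative can be computed with any maximizing order. Fix such a time and a sorted order. The forward equation gives

$$\dot\Xi=\sum_{x,y}j(x,y)h(x)\big(w(y)-w(x)\big)+\sum_xr(x)h(x)\dot w(x).$$

The function $w$ is nondecreasing along the order. For consecutive states $x\prec x'$, choose a slope $\bar h\in[h(x),h(x')]$, and define $\Gamma$ by $\Gamma(x')-\Gamma(x)=\bar h\,(w(x')-w(x))$. Then $h(x)(w(y)-w(x))\le\Gamma(y)-\Gamma(x)$ for all $x,y$. Since $\dot r=\mathbf 1_{\{n\}}-\mathbf 1_{\{0\}}$,

$$\dot\Xi\le\Gamma(n)-\Gamma(0)+\sum_xr(x)h(x)\dot w(x).\tag{A.10}$$

*Case $0\prec n$.* Here $\dot w=-1$ at $0$ and $n$, $\dot w=-2$ strictly between them, and $\dot w=0$ elsewhere. The increments of $w$ from $0$ to $n$ are $s,2,\dots,2,2+t$, or the single increment $1$ if the two states are adjacent. Choose all slopes at their lower endpoints. If $x^-$ is the predecessor of $n$, the right side of (A.10) equals

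$$t\big(h(x^-)-h(n)\big)\le0.$$

*Case $n\prec0$.* The signs of $\dot w$ are reversed. The increments from $n$ to $0$ are $t,2,\dots,2,2+s$, or the single increment $1$. Choose all slopes at their upper endpoints. If $x^+$ is the successor of $n$, the right side of (A.10) equals

$$t\,h(n)+(2-t)h(x^+)-2h(0)\le0.$$

Thus $\Xi(1)\le\Xi(0)$. The usual order is maximizing at $t=0$ and admissible at $t=1$, so

$$\mathbb Q'[(2X_1-1)X_0]+H_1(n)\le\mathbb Q'[(2X_0+1)X_0].$$

Put $Z=\mathbb Q'[(X_1-X_0)^2]$. Since $\mathbb Q'[X_1^2]=\mathbb Q'[(X_0+1)^2]$, the last inequality says that $Z\ge n+H_1(n)$.

The event $\{X_1=n\}$ has mass one, so Cauchy–Schwarz gives $n-H_1(n)\le\sqrt Z$. Hence $Z+\sqrt Z\ge2n$, which implies $Z\ge2n-\sqrt{2n}$. ∎
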